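# Unlabeled Examples Give Polynomial-Size PAC Learners Faster Predictors If and Only If NP ⊄ P/poly

Claude

*Autonomous unpublished manuscript*

## Abstract

Urner, Ben-David and Shalev-Shwartz (2011) proposed using unlabeled data to obtain classifiers that are quick to evaluate. Their lower bound covers only learners that must output a halfspace, so it does not exclude other fast predictors. We settle the question for distribution-free binary PAC learning, realizable or agnostic, with learners and domains given by polynomial-size circuits.

If $\mathsf{NP}\subseteq\mathsf{P/poly}$, every semi-supervised learner with $m$ labels, error $\epsilon$ and prediction time $\tau$ is matched by a supervised learner with $3m$ labels, error $O(\epsilon+1/m)$ and prediction time $O(\tau)$. Otherwise the speed-up can be exponential. For a class of halfspaces over a subset of $\{0,1\}^n$, unlabeled data and $O(1/\epsilon)$ realizable labels give prediction time $O(\log n)$. Yet for infinitely many $n$, a supervised learner with $n^{1-\delta}$ labels does little better than guessing, unless it outputs predictors that both read more than $n^{1-\delta}$ bits and exceed a prescribed polynomial size. On the whole cube we obtain speed-ups of any polynomial degree. The lower bounds hold for every efficiently evaluable representation of predictors.

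## 1. Introduction

A classifier is trained once and evaluated many times, so its running time often matters as much as its accuracy. Urner et al. (2011) observed that unlabeled data can help here. One learns a slow, accurate classifier from a few labels, lets it label a large unlabeled sample, and fits a fast classifier to the result.

Is the unlabeled sample necessary? Urner et al. prove that it saves labels when the output must be a halfspace. However, their hard distributions live on three collinear points, which a union of two halfspaces classifies perfectly. Their bound therefore measures the cost of a fixed representation. A statement about prediction time has to cover all fast predictors.

We study the question in the standard PAC model, where the marginal distribution is arbitrary. In the realizable case, semi-supervised learning (SSL) cannot improve the worst-case error by more than a constant factor. The reduction behind this fact reruns the entire training algorithm on each test point. Prediction time is thus the natural place to look for a benefit.

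Our main result is that, for learners and domains given by polynomial-size circuits, such a benefit exists exactly when $\mathsf{NP}\not\subseteq\mathsf{P/poly}$.

- If $\mathsf{NP}\subseteq\mathsf{P/poly}$, a supervised learner can match any SSL learner up to constant factors and an additive $O(1/m)$ in the error. It outputs the majority of three of the SSL learner's own predictors (Theorem 5).
- If $\mathsf{NP}\not\subseteq\mathsf{P/poly}$, then for any small constants $\sigma,\delta>0$, unlabeled data can reduce prediction time from $n^{1-\delta}$ to $O(n^\sigma)$ on the cube (Theorem 3). On a suitable subset of the cube it can reduce it to $O(\log n)$ (Theorem 4). These lower bounds hold for infinitely many $n$, against learners with $n^{\sigma(1-\delta)}$ and $n^{1-\delta}$ labels respectively.

No cryptographic or average-case assumption is used, and the two label thresholds are nearly optimal (Proposition 7). The separating classes are built for the purpose. We claim no separation for familiar classes such as all halfspaces.

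### 1.1. Related work

Compressing a model with unlabeled data goes back at least to Bucila et al. (2006) and Liang et al. (2008). The statistical value of unlabeled data was studied by Ben-David et al. (2008), Golovnev et al. (2019) and Göpfert et al. (2019). The reduction mentioned above appears in Asilis et al. (2025).

On the computational side, Azar & Nadler (2024) show that unlabeled data helps for sparse Gaussian mixtures under the low-degree conjecture. Ghai & Singh (2025) use it to improve agnostic boosting. Brown et al. (2021) prove that accurate models must be large for particular families of distributions. To our knowledge, no distribution-free, representation-independent separation in prediction time has been published.

Trade-offs between sample size and *training* time were derived from cryptographic assumptions by Decatur et al. (1999) and Servedio (2000). Closest to our work, Blanc et al. (2025) derive such trade-offs from worst-case hardness of NP, and characterize $\mathsf{RP}=\mathsf{NP}$ in terms of learning. As in their work, we write NP instances into each example to keep the VC dimension at one. Our classes, however, can be learned efficiently from $O(1/\epsilon)$ labels alone. Only obtaining a fast predictor is hard.

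Several ingredients are standard. These include the minimax arguments behind boosting and hard-core distributions (Freund, 1995; Impagliazzo, 1995) and the classical VC lower bounds (Anthony & Bartlett, 1999). The idea that excluding values of a tuple of hard bits yields small circuits comes from work on membership comparable sets (Ogihara, 1995).

### 1.2. Outline of the paper

Section 2 explains the two directions informally. Section 3 defines the model, proves the two separations and the converse, and then bounds how far any separation can go.

## 2. The algorithmic ideas

### 2.1. SSL that collects witnesses

A concept is named by a list of NP instances, each with one witness. Every example contains the list and an index into it, and a positive example also carries the witnesses for its index. One positive example reveals the list. From then on a slow classifier can label any point by looking for the witnesses in it.

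A large unlabeled sample reveals the witnesses for almost all of the probability mass, so the learner can prepare a shortcut for each index. A small labeled sample reveals few witnesses. We show that a predictor which is fast and accurate on the remaining indices must leak information about their witnesses. The revealed witnesses serve only as non-uniform advice, so such a learner gives small circuits for NP.

### 2.2. Replacing the unlabeled sample by a search

Conversely, suppose that an SSL learner finds fast predictors for every marginal. By the minimax theorem, each concept is then represented by a committee of fast predictors that is nearly unanimous at every point. A random member of the committee is accurate under any fixed marginal.

It remains to find the right committee from few labels, although the concept class may have no usable description. We use the SSL learner to define a substitute class, consisting of the committees whose majority vote it learns well. This class contains the original one, has small VC dimension, and can be searched within the polynomial hierarchy.

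## 3. Formal statements and proofs

For each $n$ we have a domain $X_n\subseteq\{0,1\}^n$ and a class $H_n$ of functions $X_n\to\{\pm1\}$. The domain is *recognizable* if membership in it has polynomial-size circuits. All constructions are for sufficiently large $n$.

A *predictor* is a string $h$. Its value $h(x)$ is computed by a deterministic polynomial-time random-access machine, the *evaluator*, which reads at most one bit of $x$ per step. Each learner may choose its own evaluator. The *prediction time* of a learner is the largest number of steps taken, over all its outputs and all $x\in X_n$.

An *efficient learner* is a family of randomized polynomial-size circuits. It receives $m(n)$ labeled and $u(n)$ unlabeled independent examples from a distribution $P$ on $X_n\times\{\pm1\}$, and outputs a predictor $h$. It is *supervised* if $u=0$. Write $\mathrm{Err}_P(h)=\Pr_{(x,y)\sim P}[h(x)\ne y]$. The learner's *agnostic error* is
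$$\sup_P\Big(\mathbb E\,\mathrm{Err}_P(h)-\min_{f\in H_n}\mathrm{Err}_P(f)\Big).$$
Its *realizable error* is the same supremum over distributions labeled by a member of $H_n$. A lower bound on the realizable error thus applies to both models.

Both separating classes have the following form. Each point carries at most one pair $(\kappa,i)$, consisting of a *key* $\kappa$ and an *index* $i\in[M]$. Some keys are *legal*. For each legal $\kappa$ there is one concept $f_\kappa$, which equals $-1$ on all points without key $\kappa$. The positive sets of the concepts are disjoint, so the VC dimension is at most one.

**Lemma 1.** *Suppose that an unlabeled sample $T$ determines, for every key $\kappa$, a classifier $g_\kappa$ that equals $-1$ on all points without key $\kappa$. Suppose also that for legal $\kappa$ we have $g_\kappa\le f_\kappa$, with equality on all points of index $i$ whenever $T$ contains a positive point of $f_\kappa$ with index $i$.*

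*Let $|T|=Mm$. Among the $g_\kappa$ and the constant $-1$, output one with fewest mistakes on $m$ labeled examples, preferring the constant in a tie. The realizable error is at most $2/(em)$, and the agnostic error is at most $2/\sqrt m+1/(em)$.*

*Proof.* Let $f_\kappa$ be a best concept, and let $\pi_i$ be the mass of its positive points with index $i$. The expected mass on which $g_\kappa\ne f_\kappa$ is at most
$$\sum_{i=1}^M\pi_i(1-\pi_i)^{Mm}\le\frac1{em}.$$
Now condition on $T$.

In the realizable case, no $g_{\kappa'}$ with $\kappa'\ne\kappa$ beats the constant. The output is $g_\kappa$ if the labeled sample meets its positive set, and is the constant otherwise. If this set has mass $\pi$, the additional expected error is $\pi(1-\pi)^m\le1/(em)$.

In the agnostic case, the advantage of $g_{\kappa'}$ over the constant is $\mathbb E[y\,\mathbf 1(g_{\kappa'}(x)=1)]$. Its empirical estimate has variance at most $\Pr[g_{\kappa'}(x)=1]/m$. These variances sum to at most $1/m$, so the largest estimation error has expectation at most $1/\sqrt m$. Selection loses at most twice that. □

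The lower bounds use the following source of hardness. An *instance* of length $k$ is a padded $k$-bit description $\varphi$ of a Boolean circuit with at most $k$ inputs. A *witness* is a satisfying assignment, padded with zeros to $k$ bits. We call $\varphi$ *unique* if it has exactly one witness $w(\varphi)$, and write $b(\varphi)$ for the first bit of that witness.

**Lemma 2.** *Assume $\mathsf{NP}\not\subseteq\mathsf{P/poly}$ and fix $c$. For infinitely many $k$ there is a distribution $\mu$ on unique instances of length $k$ such that, for every $\ell$ and every circuit $C$ of size at most $k^c$,*
$$\Big|\Pr\big[C(\varphi_1,\dots,\varphi_\ell,\,b(\varphi_1)\cdots b(\varphi_\ell))=1\big]-\Pr\big[C(\varphi_1,\dots,\varphi_\ell,\,U)=1\big]\Big|\le\frac{\ell}{k}.$$
*Here the $\varphi_j\sim\mu$ and the uniform string $U\in\{0,1\}^\ell$ are independent.*

*Proof.* It suffices to treat $\ell=1$. For general $\ell$, replace the bits one at a time and hardwire the other instances and bits.

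Suppose that for all large $k$, every $\mu$ has a circuit $C$ violating the bound. Consider the guesses $C(\varphi,1)$ and $1-C(\varphi,0)$ for $b(\varphi)$. Their average success probability is
$$\tfrac12+\Pr[C(\varphi,b(\varphi))=1]-\Pr[C(\varphi,U)=1].$$
So one of them, or its negation, succeeds with probability above $1/2+1/k$.

By the minimax theorem, some distribution on circuits of size $k^c+O(1)$ succeeds with probability at least $1/2+1/k$ on every unique instance. By Hoeffding's inequality and a union bound, some majority of $O(k^3)$ such circuits is correct on all of them. Thus $b$ has polynomial-size circuits on unique instances.

Renaming variables gives every bit of the witness. Checking the result decides satisfiability for circuits with at most one satisfying assignment. Valiant & Vazirani (1986) give a randomized polynomial-time map that preserves unsatisfiability and makes a satisfiable circuit uniquely satisfiable with inverse-polynomial probability. Repeating this map and fixing its coins gives $\mathsf{NP}\subseteq\mathsf{P/poly}$, a contradiction. □

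### 3.1. SSL of small decision trees on the cube

**Theorem 3.** *Fix rational $\sigma,\delta\in(0,1/2)$ and let $s=\lfloor n^\sigma\rfloor$. There is a class of decision trees of size $O(s)$ on $\{0,1\}^n$, with VC dimension at most one, for which the following hold.*

*(a) A uniform algorithm running in time $\mathrm{poly}(n,m)$ uses $m$ labels and at most $sm$ unlabeled examples, and outputs a decision tree of size $O(s)$. Its realizable error is at most $1/m$ and its agnostic error is at most $3/\sqrt m$.*

*(b) Assume $\mathsf{NP}\not\subseteq\mathsf{P/poly}$. Every efficient supervised learner with at most $s^{1-\delta}$ labels, whose predictors read at most $n^{1-\delta}$ bits, has realizable error above $1/2-\delta$ for infinitely many $n$.*

*Proof.* Fix an integer $a>3/(\sigma\delta)$ and put
$$k=\lfloor n^{1/a}\rfloor,\qquad M=\lfloor s/k^2\rfloor,\qquad \ell=\lfloor\log_2(n/k^3)\rfloor .$$
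A key is an array $\kappa=(\varphi_{ij})_{i\in[M],\,j\in[\ell]}$ of instances of length $k$. It is legal if all of them are unique.

An input consists of a key, an index, and $2^\ell$ cells of $1+\ell k$ bits each, addressed by $\{0,1\}^\ell$. The key takes at most $s$ bits and the cells take at most $n/k$ bits. The remaining bits are ignored. Inputs whose index is out of range are regarded as having no key.

For a legal key define
$$W_i=1\,w(\varphi_{i1})\cdots w(\varphi_{i\ell}),\qquad J_i=b(\varphi_{i1})\cdots b(\varphi_{i\ell}).$$
Let $f_\kappa(x)=+1$ exactly when $x$ has key $\kappa$ and cell $J_i$ contains $W_i$, where $i$ is the index of $x$. A tree that checks the key, reads the index and checks one cell has size $O(M\ell k)=O(s)$.

*(a)* Call a point with key $\kappa$ and index $i$ *solved* if some cell $J$ contains a 1 followed by witnesses for $\varphi_{i1},\dots,\varphi_{i\ell}$ whose first bits spell $J$. Scanning the cells decides this in polynomial time. For legal $\kappa$, the solved points with key $\kappa$ are exactly the positive points of $f_\kappa$.

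For each pair $(\kappa,i)$ with a solved point in the unlabeled sample, store one such address $J$ and its content $W$. Let $g_\kappa$ accept a point with key $\kappa$ and index $i$ exactly when an entry is stored for $(\kappa,i)$ and cell $J$ contains $W$. Each $g_\kappa$ is a tree of size $O(s)$, and only keys in the sample give nonconstant trees. Lemma 1 proves (a).

*(b)* Fix a learner with $N\le s^{1-\delta}$ labels. Take $k$ and $\mu$ from Lemma 2, for a constant $c$ specified below, and let $n=k^a$. Draw the entries of $\kappa$ independently from $\mu$.

Let $x_i^-$ have key $\kappa$, index $i$ and zeros elsewhere. Let $x_i^+$ be the same point with $W_i$ written in cell $J_i$. Their labels are $-1$ and $+1$ respectively. Let $P_\kappa$ be uniform on these $2M$ labeled points.

For a predictor $h$, let $Q_i(h)$ be the set of cells that it touches on input $x_i^-$. If $J_i\notin Q_i(h)$, then $h(x_i^+)=h(x_i^-)$. Therefore
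$$\mathrm{Err}_{P_\kappa}(h)\ge\tfrac12\Pr_{i\in[M]}[J_i\notin Q_i(h)].$$

Draw a uniform index $i$, together with the indices and labels of the training examples. With probability at least $1-N/M$, the index $i$ does not occur in training. Fix such an outcome. Also fix the learner's coins and all rows of $\kappa$ other than row $i$.

Consider the following circuit, whose inputs are row $i$ and an address $J$. It assembles the key and the training sample, using the hardwired witnesses of the other rows. It runs the learner, evaluates the resulting $h$ on $x_i^-$, and accepts if $J\in Q_i(h)$. No witness for row $i$ is needed. The circuit has size polynomial in $n$, hence at most $k^c$ for some $c$ depending only on the learner and $a$.

For uniform $J$, the circuit accepts with probability at most $n^{1-\delta}/2^\ell$. By Lemma 2, replacing $J$ with $J_i$ adds at most $\ell/k$. Averaging gives
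$$\mathbb E\,\mathrm{Err}_{P_\kappa}(h)\ge\frac12\Big(1-\frac NM-\frac{n^{1-\delta}}{2^\ell}-\frac\ell k\Big).$$
The three subtracted terms are $O(n^{2/a-\sigma\delta})$, $O(n^{3/a-\delta})$ and $O(n^{-1/a}\log n)$. All tend to zero, so for large $k$ some legal key gives expected error above $1/2-\delta$. □

### 3.2. An exponential speed-up for a class of halfspaces

If the domain contains only well-formed points, the fast predictor no longer has to verify a witness. This permits a much larger gap.

**Theorem 4.** *Fix $\delta\in(0,1/2)$ and an integer $p\ge1$. There are a recognizable domain $X_n$ and a class of halfspaces over it, with VC dimension at most one, for which the following hold.*

*(a) For every polynomially bounded $m$, an efficient learner uses $m$ labels and at most $nm$ unlabeled examples, and outputs a decision tree of depth $O(\log n)$ described by $O(n)$ bits. Its realizable error is at most $1/m$ and its agnostic error is at most $3/\sqrt m$.*

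*(b) Assume $\mathsf{NP}\not\subseteq\mathsf{P/poly}$. Consider an efficient supervised learner with at most $n^{1-\delta}$ labels. Suppose that each of its predictors either reads at most $n^{1-\delta}$ bits or has length at most $n^p$. Then its realizable error is above $1/2-\delta$ for infinitely many $n$.*

*If the length alternative is removed from (b), the domain and the learner in (a) can be taken to be uniform polynomial time.*

Since $p$ is arbitrary, the length bound also rules out circuits of any prescribed polynomial size, although every concept is a single halfspace.

*Proof.* Fix an integer $a>2/\delta$ and put
$$k=\lfloor n^{1/a}\rfloor,\qquad M=\lfloor n/k^2\rfloor,\qquad r=\lceil(p+3)\log_2n\rceil.$$
Then $n^{1-\delta}=o(M)$. A key is a list $\kappa=(\varphi_1,\dots,\varphi_M)$ of instances of length $k$, and is legal if all of them are unique. Let $\mathrm{Enc}$ be a polynomial-time constructible binary linear code with constant rate and constant relative distance (Justesen, 1972).

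We will choose a table $\Gamma:\{0,1\}^r\to\{0,1\}^k$. For $z=(z_0,z_1,\dots,z_M)$, with $z_0\in\{0,1\}^r$ and the other blocks in $\{0,1\}^k$, define the mask
$$F(z)=\Gamma(z_0)\oplus z_1\oplus\dots\oplus z_M .$$
For $v\in\{0,1\}^k$, let $\langle\kappa,i,z,v\rangle$ be the concatenation of $\mathrm{Enc}(\kappa)$, the binary form of $i$, the $i$th unit vector of length $M$, and $z$ and $v$. This takes $O(n/k)$ bits, and we pad it with zeros. Set
$$X_n=\{\langle\kappa,i,z,v\rangle:\ v\oplus F(z)\text{ is a witness for }\varphi_i\}.$$
This domain is recognizable, since $\Gamma$ has polynomial size.

For legal $\kappa$, let $f_\kappa(x)=+1$ exactly when $x$ has key $\kappa$ and its index $i$ satisfies $b(\varphi_i)=1$. Write $x^{\rm key}$ and $x^{\rm unit}$ for the first and third fields of $x$. Then
$$f_\kappa(x)=\mathrm{sign}\Big(\sum_i b(\varphi_i)\,x^{\rm unit}_i-\mathrm{dist}\big(x^{\rm key},\mathrm{Enc}(\kappa)\big)-\tfrac12\Big).$$
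Hamming distance to a fixed string is an affine function, so $f_\kappa$ is a halfspace.

*(a)* Unmask the witness in each unlabeled example. Let $g_\kappa$ accept a point with key $\kappa$ and index $i$ exactly when some unlabeled example with this key and index has a witness beginning with 1. Select a classifier as in Lemma 1.

If the selected classifier is $g_\kappa$, replace its key check by a comparison with $\mathrm{Enc}(\kappa)$ at $O(\log(2m))$ random positions, chosen during training. Any fixed point of $X_n$ with a different key passes with probability at most $1/(4m)$. Adding this to the bounds of Lemma 1 gives the stated errors. The final tree reads these positions and the binary index. It has depth $O(\log n)$ and $O(M+\log n)$ nodes, so $O(n)$ bits describe it.

*(b)* We first choose $\Gamma$ so that the following holds for every predictor $h$ allowed in (b), all $\kappa$ and $i$, and every witness $w$ for $\varphi_i$:
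$$\Big|\Pr_z\big[h(\langle\kappa,i,z,w\oplus F(z)\rangle)=1\big]-\Pr_{z,v}\big[h(\langle\kappa,i,z,v\rangle)=1\big]\Big|\le\frac1n. \tag{1}$$
Here $z$ and $v$ are uniform and independent.

Given $z_0$, the string $(z_1,\dots,z_M,w\oplus F(z))$ is uniform subject to $k$ parity constraints on disjoint sets of $M+1$ bits. A predictor reading at most $M$ bits, even adaptively, therefore has the same view in both experiments. For such predictors the difference in (1) is zero for every $\Gamma$. Taking $\Gamma\equiv0$ will thus give the last sentence of the theorem.

For short predictors, draw $\Gamma$ uniformly at random. Fix an evaluator and $h,\kappa,i,w$. The first probability in (1) is an average of $2^r$ independent $[0,1]$-valued variables, one for each $z_0$. Its expectation is the second probability. By Hoeffding's inequality, (1) fails with probability at most $2\exp(-2n^{p+1})$.

There are $2^{O(n^p)}$ choices of $\kappa,i,w$, a predictor of length at most $n^p$, and an evaluator whose program has at most $n$ bits. Hence one table works for all of them, and we fix that table. Any given evaluator is covered once $n$ is large.

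Now fix a learner with $N\le n^{1-\delta}$ labels. Take $k$ and $\mu$ from Lemma 2 for a sufficiently large $c$. Let $n=k^a$ and draw $\kappa\sim\mu^M$. Let $P_\kappa$ draw $i$ and $z$ uniformly and return $\langle\kappa,i,z,w(\varphi_i)\oplus F(z)\rangle$, labeled by $f_\kappa$.

With probability at least $1-N/M$, the test index $i$ does not occur in training. Condition on such a choice of indices, and consider the following way of guessing $b(\varphi_i)$ from $\varphi_i$. Assemble the key and the training sample, run the learner, and evaluate its output on $\langle\kappa,i,z,v\rangle$ for uniform $z$ and $v$. Guess 1 if the value is $+1$, and 0 otherwise.

After the other instances, their witnesses and all coins are hardwired, this is a circuit of size polynomial in $n$. Apply Lemma 2 with $\ell=1$ to the test that compares its guess with the supplied bit. This shows that the guess is correct with probability at most $1/2+1/k$.

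By (1), the prediction on a real test point is then correct with probability at most $1/2+1/k+1/n$. Hence
$$\mathbb E\,\mathrm{Err}_{P_\kappa}(h)\ge\Big(1-\frac NM\Big)\Big(\frac12-\frac1k-\frac1n\Big).$$
The right side tends to $1/2$, and some legal key attains at least the average. □

### 3.3. Removing the unlabeled sample when NP has small circuits

We use two published facts about any deterministic empirical risk minimizer (ERM) for a class of VC dimension $d$.

- With $m$ examples, its expected excess error is $O(\sqrt{d/m})$ (Boucheron et al., 2005).
- In the realizable case, the majority of its outputs on three independent samples of size $m$ has expected error $O(d/m)$ (Aden-Ali et al., 2024).

The constants in both bounds are universal.

**Theorem 5.** *Assume $\mathsf{NP}\subseteq\mathsf{P/poly}$. Let $H_n$ be any class over a recognizable domain. Let $A$ be an efficient learner with $m$ labels, polynomially many unlabeled examples, and realizable (respectively, agnostic) error at most $\epsilon$.*

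*Then there is an efficient supervised learner with $3m$ labels and realizable (respectively, agnostic) error $O(\epsilon+1/m)$, with a universal constant. Its output is the majority of three predictors that $A$ can output.*

*Proof.* Round $\epsilon$ up to a positive multiple of $1/m$. It now suffices to achieve error $O(\epsilon)$, so we may assume $\epsilon<1/100$.

*Step 1: committees.* A *seed* is a complete input to $A$, including its coins, and so determines a predictor. Let $R$ be the least power of two that is at least $3n/\epsilon$. A *committee* $L$ is a list of $R$ seeds. It is *coherent* if, at every $x\in X_n$, all but at most $2\epsilon R$ of its predictors take the same value. Call this value $f_L(x)$.

Every $f\in H_n$ equals $f_L$ for some coherent $L$. Indeed, for every marginal on $X_n$, the guarantee of $A$ gives a seed whose predictor differs from $f$ on mass at most $\epsilon$. By the minimax theorem, some distribution on seeds errs with probability at most $\epsilon$ at every point. Draw $R$ seeds from it. At a given point, more than $2\epsilon R$ of them err with probability at most $e^{-\epsilon R/3}\le e^{-n}$. A union bound over $X_n$ proves the claim.

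*Step 2: a substitute class.* Call a distribution *small* if it is uniform on a list of at most $6m$ elements of $X_n\times\{\pm1\}$, with repetitions allowed. Let $\alpha(P)$ be the expected value of $\mathrm{Err}_P(h)$ when $A$ is run on $P$.

There are $2^{\mathrm{poly}(n)}$ small distributions, and $\epsilon\ge1/m$. By Hoeffding's inequality and a union bound, averaging polynomially many runs of $A$ estimates all their values $\alpha(P)$ to within $\epsilon$, with positive probability. Hardwire successful coins and sample positions for each list length. This gives a polynomial-size circuit $\hat\alpha$ with $|\hat\alpha(P)-\alpha(P)|\le\epsilon$ for every small $P$.

Call a coherent committee $L$ *certified* if
$$\hat\alpha(P)\le\mathrm{Err}_P(f_L)+2\epsilon$$
for every relevant $P$. In the agnostic case all small distributions are relevant. In the realizable case only those labeled by $f_L$ are.

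Let $G=\{f_L: L\text{ is certified}\}$. Step 1 and the guarantee of $A$ give $H_n\subseteq G$. Moreover, every $g\in G$ satisfies
$$\alpha(P)\le\mathrm{Err}_P(g)+3\epsilon \tag{2}$$
on its relevant distributions.

*Step 3: the VC dimension of $G$.* Suppose that $G$ shatters $x_1,\dots,x_d$, where $1\le d\le m$. Draw $y\in\{\pm1\}^d$ uniformly, and apply (2) to a member of $G$ with these values. In both cases below the marginal does not depend on $y$, so the unlabeled sample reveals nothing about $y$.

In the realizable case, form a list of length $m+1$ containing each of $x_1,\dots,x_{d-1}$ once, filled up with copies of $x_d$. Label it by $y$. Each of the first $d-1$ points is missing from the labeled sample with probability at least $1/e$, and is then misclassified with probability $1/2$. By (2),
$$\frac{d-1}{2e(m+1)}\le3\epsilon .$$
Since $\epsilon m\ge1$, this gives $d\le34\epsilon m$.

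In the agnostic case, let $q=\lceil2\sqrt{m/d}\,\rceil$, so that $2\le q\le3\sqrt{m/d}$. List each $x_j$ a total of $q+1$ times with label $y_j$ and $q-1$ times with label $-y_j$. The list has length $2qd\le6m$. Flipping one $y_j$ changes the law of the labeled sample by KL divergence
$$\frac m{dq}\ln\frac{q+1}{q-1}\le\frac{4m}{dq^2}\le1 .$$
By Pinsker's inequality, the output of $A$ differs from $y_j$ at $x_j$ with probability at least $(1-1/\sqrt2)/2>1/7$. Each such difference adds $1/(qd)$ to the error. So (2) gives $1/(7q)\le3\epsilon$, and hence $d\le(63\epsilon)^2m$.

Both bounds are below $m$. Thus no set of $m$ points is shattered, and the bounds apply to $\mathrm{VCdim}(G)$ itself.

*Step 4: the learner.* Given the circuits for $A$, $X_n$ and $\hat\alpha$, being certified is a coNP property of $L$. Given also a labeled sample, consider the lexicographically first certified $L$ that minimizes the empirical error of $f_L$. It can be found in polynomial time with a $\Sigma_2^p$ oracle. The assumption $\mathsf{NP}\subseteq\mathsf{P/poly}$ puts the whole polynomial hierarchy in $\mathsf{P/poly}$. So a polynomial-size circuit computes this ERM for $G$, together with its committee.

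In the agnostic case, run it on $m$ examples. By Step 3 and $H_n\subseteq G$, the expected excess error of $f_L$ over $H_n$ is $O(\epsilon)$. Output a uniformly random member of $L$, taken three times. Coherence shows that this adds at most $2\epsilon$ to the expected error.

In the realizable case, run it on three independent samples to obtain $L_1,L_2,L_3$. By Step 3, the majority of $f_{L_1},f_{L_2},f_{L_3}$ has expected error $O(\epsilon)$. Replace each of them by a random member of its committee. This adds at most $6\epsilon$. □

Say that a supervised learner *matches* a learner with $m$ labels, error $\epsilon$ and prediction time $\tau$ if it has $O(m)$ labels, error $O(\epsilon+1/m)$ and prediction time $O(\tau)$.

**Corollary 6.** *In either the realizable or the agnostic model, the following are equivalent.*

1. *$\mathsf{NP}\not\subseteq\mathsf{P/poly}$.*
2. *For some class over $\{0,1\}^n$, some efficient SSL learner is matched by no efficient supervised learner.*
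3. *The same holds for some class over a recognizable domain.*

*Proof.* For $1\Rightarrow2$, apply Theorem 3 with $\sigma=1/3$, $\delta=1/4$ and $m=\lceil\log_2n\rceil$. A matching learner would use $O(\log n)$ labels, read $O(n^{1/3})$ bits and have error tending to zero. This contradicts part (b). The implication $2\Rightarrow3$ is immediate, and $3\Rightarrow1$ is Theorem 5. □

The complexity assumption in Theorem 5 enters only in Step 4. A supervised learner with unlimited training time can therefore always match an efficient SSL learner, so the speed-up is a purely computational effect.

### 3.4. Limits of the separations

The next proposition needs no complexity assumption. Part (a) is the bound of Asilis et al. (2025), with efficiency made explicit. Part (b) is the usual Occam argument.

**Proposition 7.** *Let $A$ be an efficient SSL learner with $m$ labels, realizable error at most $\epsilon$, and predictors of length at most $S$.*

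*(a) Some efficient supervised learner with $m$ labels has realizable error at most $e\epsilon$.*

*(b) For every polynomially bounded $N$, some efficient supervised learner with $N$ labels outputs only predictors of $A$ and has realizable error $O(\epsilon+S/N)$.*

*Proof.* (a) The predictor stores the sample and a string of coins. On input $x$ it runs $A$, resampling labeled examples from the stored sample and unlabeled examples from the stored points together with $x$. It returns the resulting prediction at $x$.

This is a run of $A$ on the uniform distribution over $m+1$ examples, conditioned on the test example never being drawn with its label. That event has probability at least $1/e$. By exchangeability, the unconditioned run errs on the test example with probability at most $\epsilon$.

(b) Run $A$ on the empirical distribution $\hat P$ of the sample. Its output $h$ satisfies $\mathbb E\,\mathrm{Err}_{\hat P}(h)\le\epsilon$. By the multiplicative Chernoff bound, the probability that some predictor of length at most $S$ has $\mathrm{Err}_P>2\,\mathrm{Err}_{\hat P}+t$ is at most $2^{S+1}e^{-Nt/8}$. Integrating over $t$ gives the claim. □

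By part (a), the classes of Theorems 3 and 4 are efficiently learnable from $O(1/\epsilon)$ labels with no unlabeled data. The unlabeled sample is needed only to make the predictor fast. By part (b), the thresholds $s^{1-\delta}$ and $n^{1-\delta}$ cannot be raised to $s^{1+\delta}$ and $n^{1+\delta}$.

## References

Aden-Ali, I., Høgsgaard, M. M., Larsen, K. G., and Zhivotovskiy, N. Majority-of-three: The simplest optimal learner? In *COLT*, 2024.

Anthony, M. and Bartlett, P. L. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

Asilis, J., Devic, S., Dughmi, S., Sharan, V., and Teng, S.-H. Proper learnability and the role of unlabeled data. arXiv:2502.10359, 2025.

Azar, E. and Nadler, B. Semi-supervised sparse Gaussian classification: Provable benefits of unlabeled data. arXiv:2409.03335, 2024.

Ben-David, S., Lu, T., and Pál, D. Does unlabeled data provably help? Worst-case analysis of the sample complexity of semi-supervised learning. In *COLT*, 2008.

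Blanc, G., Koch, C., Strassle, C., and Tan, L.-Y. Computational-statistical tradeoffs from NP-hardness. In *FOCS*, 2025.

Boucheron, S., Bousquet, O., and Lugosi, G. Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 9, 2005.

Brown, G., Bun, M., Feldman, V., Smith, A., and Talwar, K. When is memorization of irrelevant training data necessary for high-accuracy learning? In *STOC*, 2021.

Bucila, C., Caruana, R., and Niculescu-Mizil, A. Model compression. In *KDD*, 2006.

Decatur, S., Goldreich, O., and Ron, D. Computational sample complexity. *SIAM Journal on Computing*, 29, 1999.

Freund, Y. Boosting a weak learning algorithm by majority. *Information and Computation*, 121, 1995.

Ghai, U. and Singh, K. Sample-optimal agnostic boosting with unlabeled data. arXiv:2503.04706, 2025.

Golovnev, A., Pál, D., and Szörényi, B. The information-theoretic value of unlabeled data in semi-supervised learning. In *ICML*, 2019.

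Göpfert, C., Ben-David, S., Bousquet, O., Gelly, S., Tolstikhin, I., and Urner, R. When can unlabeled data improve the learning rate? In *COLT*, 2019.

Impagliazzo, R. Hard-core distributions for somewhat hard problems. In *FOCS*, 1995.

Justesen, J. A class of constructive asymptotically good algebraic codes. *IEEE Transactions on Information Theory*, 18, 1972.

Liang, P., Daumé III, H., and Klein, D. Structure compilation: Trading structure for features. In *ICML*, 2008.

Ogihara, M. Polynomial-time membership comparable sets. *SIAM Journal on Computing*, 24, 1995.

Servedio, R. A. Computational sample complexity and attribute-efficient learning. *Journal of Computer and System Sciences*, 60, 2000.

Urner, R., Ben-David, S., and Shalev-Shwartz, S. Access to unlabeled data can speed up prediction time. In *ICML*, 2011.

Valiant, L. G. and Vazirani, V. V. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47, 1986.
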